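# On the price of unknown error correlation in regression model selection

Claude

*Autonomous unpublished manuscript*

**Abstract** A model is chosen from a finite list of penalized generalized least squares fits. The errors are Gaussian, and their covariance matrix is only known to lie in a given set. The excess weighted risk over an oracle that knows the covariance is determined by an explicit modulus, up to constants and in the worst case over lists. The modulus measures which members of the set can be confounded by a mean of small oracle risk. The lower bound holds for every set. The upper bound is attained by a new criterion. It needs an entropy bound on the set, a trace condition on the fits and a small modulus, but no stationarity or eigenvalue bounds. For sets with grids of polynomial size, this gives a necessary and sufficient condition for efficient selection with polynomially small failure probability. If confounded matrices are within a constant factor of one another, a second modulus gives the price for arbitrary estimators. Thresholds of exact order follow for fractional noise and lattice autoregressions. A convex class of continuous spectral densities, bounded above and away from zero, permits efficient selection at all risk levels between $\log n$ and $n$ exactly when it is equicontinuous. Weighted generalized cross-validation can fail far below the optimal threshold.

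**Keywords** Correlated errors · Generalized cross-validation · Long memory · Minimax regret · Model selection · Oracle inequality

## 1 Introduction

Suppose that a single vector is observed from the model

$$y=f+\epsilon,\qquad \epsilon\sim N(0,\Sigma), \tag{1}$$

where $f\in\mathbb R^n$ is arbitrary and $\Sigma$ belongs to a known set $\mathcal C$ of positive definite matrices. Fitted values have the form $H(h)y$, where $h$ consists of a working covariance matrix and a selection parameter. For uncorrelated errors, $C_p$ (Mallows 1973) and generalized cross-validation (GCV; Craven and Wahba 1979) are efficient under mild conditions: the selected fit is asymptotically as good as the best one (Li 1987). Correlation makes these criteria break down, because a smooth mean and a persistent error can look alike (Altman 1990; Hart 1991; Opsomer et al. 2001).

For $\Sigma=\sigma^2V^{-1}(\alpha)$, Wei (2009) measured risk in the norm given by $V(\alpha)$ and proposed the criteria

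$$W(h)=\frac{y^\top[I-H(h)]^\top V(\alpha)[I-H(h)]y}{\psi\,\phi\{\mathrm{Tr}[H(h)]/\psi\}}, \tag{2}$$

where $\psi$ is a positive function of $V(\alpha)$ and $\phi$ is a penalty function. The results there concern the expectation of $W$ when $V(\alpha)$ is the true weight matrix. That paper suggests estimating the correlation along with the model, parametrically or not, and leaves the characterization of efficiency open. A basic question underlies these suggestions. For which sets $\mathcal C$ can a model be selected as well as if $\Sigma$ were known, and how much must be lost otherwise?

Earlier work gives partial answers. Wang (1998) and Han and Gu (2008) proposed joint criteria for parametric correlation, the latter with an asymptotic justification. Serra et al. (2018) estimated a smooth mean and a nonparametric autocovariance consistently under finite-range dependence. Andrews (1991) treated independent heteroscedastic errors, and Baraud et al. (2014) an unknown common variance. The sharp oracle inequalities of Dalalyan and Salmon (2012) need an independent unbiased estimate of $\Sigma$. Those of Bellec (2018) concern independent errors. Caron et al. (2021) and Caron Parte et al. (2026) allow general Gaussian dependence. Their leading constants exceed one, their penalties depend on $\Sigma$, and the data-driven versions are assessed by simulation. To the author's knowledge, no necessary and sufficient condition has been given for general covariance models.

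Such a condition is given here. Let $\delta$ be the vector of eigenvalues of $(\Sigma+\Gamma)^{-1}(\Gamma-\Sigma)$. Call $\Sigma$ and $\Gamma$ confounded if $\delta$ is the sum of a vector of $\ell_1$ norm at most $r$ and a vector of squared $\ell_2$ norm at most $t$. Let $\omega_\infty(r,t)$ and $\omega_2(r,t)$ be the suprema of $\|\delta\|_\infty$ and $\|\delta\|_2$ over confounded pairs in $\mathcal C$. At oracle risk $r\le n$ and failure probability $e^{-t}$, the worst-case price is of order

$$r\,\omega_\infty(r,t)+\sqrt{rt}\quad\text{for selection},\qquad \omega_2(r,t)^2+O(t)\quad\text{for arbitrary estimators}.$$

The upper and lower bounds agree up to constant factors, including constant factors in $r$ and $t$. Here $t$ is at most a small multiple of $r$. For the upper bounds, $t$ must exceed the logarithms of the sizes of the list and of a fine grid in $\mathcal C$. The first upper bound also needs a trace condition and a small $\omega_\infty$. The second needs $\omega_\infty$ bounded away from one.

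Several ideas are borrowed. Describing minimax risk by a modulus follows Donoho and Liu (1991). The criterion combines clipped tests, in the spirit of Huber (1965), with estimation by pairwise testing (Birgé 2006). Hiding noise in a prior for the mean is familiar from lower bounds with unknown variance (see Baraud 2004).

Section 2 gives the criterion and the main results. Section 3 compares it with (2), and Sect. 4 treats three covariance models. A discussion follows in Sect. 5, and all proofs are in the Appendix.

## 2 Selection criteria under unknown covariance

### 2.1 Weighted risk

Write $\|x\|_\Gamma^2=x^\top\Gamma^{-1}x$. A *model* $\lambda$ is a subspace $S_\lambda\subset\mathbb R^n$ with a non-negative quadratic form $P_\lambda$ on it. A list of $N$ models is given. For $h=(\Gamma,\lambda)$, let

$$H(h)y=\arg\min_{g\in S_\lambda}\{\|y-g\|_\Gamma^2+P_\lambda(g)\}.$$

This covers weighted subset regression, ridge regression, and smoothing and partial splines. The matrix $H(h)$ is self-adjoint for $\|\cdot\|_\Gamma$, with eigenvalues in $[0,1]$. Define

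$$R_\Sigma(h)=E\|H(h)y-f\|_\Sigma^2,\qquad R^*=\min_\lambda R_\Sigma(\Sigma,\lambda),\qquad L^*=\min_\lambda\|H(\Sigma,\lambda)y-f\|_\Sigma^2 .$$

Up to normalization, $R_\Sigma$ is the weighted risk of Wei (2009). A *selection rule* is a data-dependent choice $\hat h$. Its *regret* is $R_\Sigma(\hat h)-R^*$, where the function $R_\Sigma$ is evaluated at the chosen value.

Let $\kappa\ge1$ be such that

$$\mathrm{Tr}[H(h)]\le\kappa\{1+\mathrm{Tr}[H(h)^2]\}\quad\text{for all }\Gamma\in\mathcal C\text{ and all }\lambda. \tag{3}$$

For unpenalized models, $\kappa=1$. The constant is also bounded when the eigenvalues of the penalty relative to $\|\cdot\|_\Gamma^2$ grow like a multiple of $j^b$ with $b>1$, as is usual for splines.

Below, $c$ and $C$ denote positive constants whose values may change. They are universal in Theorems 1–3 unless a subscript is shown.

### 2.2 Confounded covariance matrices

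Let $\ell_1,\dots,\ell_n$ be the logarithms of the eigenvalues of $\Sigma^{-1}\Gamma$, and put $\Delta(\Sigma,\Gamma)=\max_i|\ell_i|$. The *contrast* $\delta=\delta(\Sigma,\Gamma)$ has entries $\delta_i=\tanh(\ell_i/2)$. These are the eigenvalues of $(\Sigma+\Gamma)^{-1}(\Gamma-\Sigma)$.

The matrices $\Sigma$ and $\Gamma$ are called *$(r,t,\eta)$-confounded* if

$$\delta=u+v+w,\qquad \|u\|_1\le r,\quad \|v\|_2^2\le t,\quad \|w\|_\infty\le\eta. \tag{4}$$

The part $u$ can be imitated by a mean with oracle risk of order $r$. The part $v$ cannot be detected with error probability much below $e^{-t}$. The part $w$ allows for discretization, and $\eta$ is omitted when it is zero. For $p\in\{2,\infty\}$, define

$$\omega_p^\Sigma(r,t,\eta)=\sup\{\|\delta(\Sigma,\Gamma)\|_p:\ \Gamma\in\mathcal C\text{ is }(r,t,\eta)\text{-confounded with }\Sigma\},$$

and let $\omega_p=\sup_{\Sigma\in\mathcal C}\omega_p^\Sigma$.

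A *grid of mesh* $\eta$ is a finite set $\mathcal N\subset\mathcal C$ such that every member of $\mathcal C$ is within $\Delta$-distance $\eta$ of $\mathcal N$. Its cardinality is denoted by $J$.

### 2.3 The proposed criterion

Fix a grid of mesh $\eta\le1/2$ and a number $t\ge\log(16JN)$. For $h=(\Gamma,\lambda)$ with $\Gamma\in\mathcal N$, let $T_h$ be the span of the eigenvectors of $H(h)$ with eigenvalue above $1/2$. Put $D_h=\dim T_h$.

For each unordered pair $h=(\Gamma,\lambda)$, $h'=(\Gamma',\lambda')$, choose $A$ with

$$A(\Gamma+\Gamma')A^\top=I,\qquad A(\Gamma'-\Gamma)A^\top=\mathrm{diag}(\delta).$$

Let $q$ maximize $q^\top\delta-2\tau(q)$ over $\|q\|_\infty\le1$, where

$$\tau(q)=6\sqrt t\,\|q\|_2+2\eta\|q\|_1 .$$

Let $\Pi$ be the orthogonal projector onto the orthogonal complement of $A(T_h+T_{h'})$, and put $Q=A^\top\Pi\,\mathrm{diag}(q)\,\Pi A$. Set

$$X_{hh'}=|y^\top Qy-\mathrm{Tr}(Q\Gamma)|-\tau(q),\qquad X_{h'h}=|y^\top Qy-\mathrm{Tr}(Q\Gamma')|-\tau(q).$$

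The rule has two steps.

1. Let $\hat\Sigma$ be the covariance component of a minimizer of
$$W_1(h)=D_h+\max_{h'}\,\max(X_{hh'},0).$$

2. Let $\hat\lambda$ minimize
$$W_2(\lambda)=\|y-H(\hat\Sigma,\lambda)y\|_{\hat\Sigma}^2+2\,\mathrm{Tr}[H(\hat\Sigma,\lambda)],$$
and put $\hat h=(\hat\Sigma,\hat\lambda)$.

The first step seeks a covariance matrix under which the data can be explained by a cheap mean. The rule uses neither $R^*$ nor $\kappa$ nor the moduli.

### 2.4 Properties of the criterion

Put $C_0=250$.

**Theorem 1** *Let $\Sigma\in\mathcal C$, $f\in\mathbb R^n$ and $r\ge\max(R^*,t)$. Suppose that $\omega=\omega_\infty^\Sigma(C_0r,C_0t,5\eta)$ is at most $1/(50\kappa)$. Then, with probability at least $1-e^{-t}$, the rule of Sect. 2.3 satisfies*

$$\max\{R_\Sigma(\hat h),\ \|H(\hat h)y-f\|_\Sigma^2\}\le R^*+C(\kappa\,r\,\omega+\sqrt{rt}).$$

*If $\eta\le1/n$, the same holds with $\omega=\omega_\infty^\Sigma(C_0r,C_0t)$.*

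The bound involves only the modulus at the true matrix. The next theorem shows that both of its terms are necessary.

**Theorem 2** *There is a universal $c_0>0$ with the following property. Let $9\le t\le c_0r$ and $r\le n$. Let $\Sigma$ and $\Gamma$ be $(c_0r,c_0t)$-confounded, with contrast $\delta$. Then there is a list of two nested unpenalized models such that, for every selection rule, some mean $f$ and some true covariance $\Sigma_1\in\{\Sigma,\Gamma\}$ satisfy $r/8\le R^*\le r$ and*

$$P\{R_{\Sigma_1}(\hat h)\ge R^*+c(r\|\delta\|_\infty+\sqrt{rt})\}\ge e^{-t}.$$

For the asymptotic statements, consider sets $\mathcal C_n$ and a *level* $r_n$, meaning a sequence with $\log n=o(r_n)$ and $r_n=o(n)$. The level is *attainable* if the following holds for every $K\ge1$ and every sequence of lists with $N\le n^K$ and $\kappa\le K$. There are selection rules and numbers $\varepsilon_n\to0$ such that, for large $n$,

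$$P\{R_\Sigma(\hat h)>R^*+\varepsilon_nr_n\}\le n^{-K}\quad\text{whenever }\Sigma\in\mathcal C_n\text{ and }R^*\le Kr_n .$$

In particular, $R_\Sigma(\hat h)/R^*\le1+o(1)$ with high probability when $R^*$ is of order $r_n$. The sets $\mathcal C_n$ are called *polynomial* if they have grids of mesh $1/n$ with $n^{O(1)}$ points.

**Corollary 1** *For polynomial sets $\mathcal C_n$, the level $r_n$ is attainable if and only if*

$$\omega_\infty(Kr_n,K\log n)\to0\quad\text{for every }K. \tag{5}$$

*Condition (5) is necessary for any sequence of sets.*

### 2.5 Arbitrary estimators

An estimator that is not confined to the candidate fits may do better. Its price is governed by $\omega_2$.

**Theorem 3** *(a) Let $a>0$, $\eta\le1/n$ and $t\ge\log(16JN)$. There is an estimator $\hat f$, depending on the list, the grid, $a$ and $t$, with the following property. Suppose that $\max(R^*,t)\le r\le n$, and that $\Delta(\Sigma,\Gamma)\le a$ for every $\Gamma\in\mathcal C$ that is $(C_0r,C_0t)$-confounded with $\Sigma$. Then, with probability at least $1-3e^{-t}$,*

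$$\|\hat f-f\|_\Sigma^2\le L^*+C_a\{\omega_2^\Sigma(C_0r,C_0t)^2+t\}.$$

*(b) Let $9\le t\le c_0r$, and let $\Sigma$ and $\Gamma$ be $(c_0r,c_0t)$-confounded, with contrast $\delta$. There is a list of two penalized models such that, for every estimator $\hat f$, some $f$ and some true covariance $\Sigma_1\in\{\Sigma,\Gamma\}$ satisfy $R^*\le r$ and*

$$P\{\|\hat f-f\|_{\Sigma_1}^2\ge L^*+c\|\delta\|_2^2-Ct\}\ge e^{-t}.$$

Condition (3) is not used here. The norm in (a) is itself unknown, so one estimator has to compete in every plausible norm at once.

The two prices can be very different. If $\mathcal C=\{I,I+xx^\top\}$ with $\|x\|_2=1$, selection loses an amount of order $r$ in the worst case, while the estimator in (a) loses $O(t)$.

## 3 Comparison with weighted residual criteria

For any $\psi$ and $\phi$, criterion (2) has the form

$$c_n\{\Gamma,\mathrm{Tr}[H(h)]\}\,\|y-H(h)y\|_\Gamma^2 \tag{6}$$

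with a positive deterministic function $c_n$. So do its versions with a determinant correction. Such criteria separate two matrices only by an amount of order $\|\delta\|_2^2$, and this can be much smaller than the amount measured by (4).

**Proposition 1** *Let $r_n=o(n)$ and $\theta>0$. Let $\Sigma_n$ and $\Gamma_n$ have contrasts with $\theta\le\|\delta\|_\infty\le1-\theta$ and $\|\delta\|_2^2=o(r_n)$. There are lists of two one-dimensional models with the following property. For any criterion (6), minimized over the list and over $\{\Sigma_n,\Gamma_n\}$, there are means and true covariances in $\{\Sigma_n,\Gamma_n\}$ for which $R^*\asymp r_n$ and the selected risk exceeds $(1+c_\theta)R^*$ with probability tending to one.*

Section 4.3 gives a standard model in which this failure occurs at attainable levels.

## 4 Applications

Let $T_n(s)$ be the Toeplitz matrix with entries $(2\pi)^{-1}\int_{-\pi}^{\pi}e^{i(j-k)x}s(x)\,dx$.

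### 4.1 Nonparametric stationary errors

Let $\mathcal F$ be a class of continuous, even, $2\pi$-periodic functions with values in a fixed compact subinterval of $(0,\infty)$. Put $\mathcal C_n=\{T_n(s):s\in\mathcal F\}$.

**Corollary 2** *If $\mathcal F$ is equicontinuous, every level is attainable. If $\mathcal F$ is convex and every level is attainable, then $\mathcal F$ is equicontinuous.*

Thus no rate of decay is needed for the autocovariances. For convex classes, however, a common modulus of continuity cannot be dispensed with.

### 4.2 Long memory errors

Let $\mathcal C_n$ consist of the fractional noise covariances $\sigma^2T_n(|1-e^{ix}|^{-2\alpha})$. Here $|\alpha|\le\alpha_0$ for a fixed $\alpha_0\in(0,1/2)$, and $|\log\sigma^2|\le n$.

**Corollary 3** *The level $r_n$ is attainable if and only if $r_n=o(n/\log n)$.*

Below this threshold, an unknown memory parameter costs nothing to first order.

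### 4.3 Autoregressive errors in time and space

Let $L$ be the graph Laplacian of the $d$-dimensional discrete torus with $n$ sites and equal side lengths, where $d\in\{1,2,3\}$. Let

$$\mathcal C_n=\{\sigma^2(\alpha^2I+L)^{-1}:\ \alpha_n\le\alpha\le1,\ |\log\sigma^2|\le n\},\qquad \alpha_n\le1/2 .$$

The correlation length is of order $1/\alpha$, so $\nu=n\alpha_n^d$ is the smallest effective sample size in the model. Assume that $\nu/\log n\to\infty$. For $d=1$ the errors are circular AR(1) with coefficient $\rho$, where $\alpha^2=(1-\rho)^2/\rho$.

**Corollary 4** *The level $r_n$ is attainable if and only if $r_n=o(r_n^*)$, where*

$$r_n^*=\begin{cases}\nu,&d=1,\\ \nu\log\min(n/\nu,\ \nu/\log n),&d=2,\\ \min(\nu^{2/3}n^{1/3},\ \nu^2/\log n),&d=3.\end{cases}$$

*If $d=1$ and $r_n\ge\nu$, there are lists of two penalized models for which every estimator has loss at least $L^*+cr_n$, with probability at least $e^{-9}$, at some parameter with $R^*\le Cr_n$.*

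For AR(1) errors, therefore, efficient selection for all lists is possible precisely while the oracle risk is small compared with $n(1-\rho_{\max})$, where $\rho_{\max}$ is the largest coefficient allowed.

In three dimensions the threshold can be nearly the square of the effective sample size. The pair $\alpha=\alpha_n,\,2\alpha_n$ has $\|\delta\|_2^2\asymp\nu$, so Proposition 1 applies whenever $r_n/\nu\to\infty$. For example, let $d=3$ and $\nu=n^{1/4}$. The proposed rule is efficient on the whole model at all levels $o(n^{1/2}/\log n)$. Every criterion (6) fails at all levels of larger order than $n^{1/4}$, even when the truth is known to be one of these two matrices.

## 5 Concluding discussion

The cost of unknown correlation is decided by the set of contrasts in (4). Its $\ell_\infty$ radius gives the price of selection, and its $\ell_2$ radius gives the price of estimation, under the conditions of Theorems 1–3.

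The results have limits. The errors are Gaussian and the lists are finite. The lower bounds hold for a least favourable list, and a particular design may be easier. The bounds match when $t$ exceeds the entropy of the grid and the list. Corollary 1 therefore characterizes efficiency with polynomially small failure probability, and a weaker condition may suffice for convergence in probability alone. Theorem 3(a) does not cover confounded matrices at unbounded distance.

The rule of Sect. 2.3 uses at most $(JN)^2$ quadratic forms. Its constants are conservative, and it has not been studied numerically. The estimator of Theorem 3(a) is meant only to show what is achievable.

## 6 Appendix: Proofs

### 6.1 Appendix A: Auxiliary results

The operator, Frobenius and trace norms are written $\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_{tr}$. All quantities in Sect. 2.1, and the contrast, are invariant under invertible linear changes of coordinates.

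Two standard facts are used. First, let $\zeta\sim N(0,\Omega)$ with $\|\Omega\|_{op}\le m$. For a vector $b$, a square matrix $B$ and $x>0$, outside an event of probability at most $4e^{-x}$,

$$|b^\top\zeta|\le\sqrt{2mx}\,\|b\|_2,\qquad |\zeta^\top B\zeta-\mathrm{Tr}(B\Omega)|\le2m(\|B\|_F\sqrt x+\|B\|_{op}\,x) \tag{7}$$

(see Bellec 2018, Lemma 3.1). Second, for any event $E$ and two laws with Kullback–Leibler divergence $\mathrm{KL}$,

$$P_A(E)+P_B(E^c)\ge\tfrac12e^{-\mathrm{KL}} \tag{8}$$

(Tsybakov 2009, Lemma 2.6).

For $h=(\Gamma,\lambda)$, write $R(h)=R_\Gamma(h)=\|[I-H(h)]f\|_\Gamma^2+\mathrm{Tr}[H(h)^2]$.

**Lemma 1** *Let $a=\Delta(\Gamma,\Gamma')$, $H=H(\Gamma,\lambda)$ and $H'=H(\Gamma',\lambda)$. For every $x$,*

$$\|(H'-H)x\|_{\Gamma'}\le(e^a-1)\|(I-H)x\|_{\Gamma'} .$$

*Moreover, $R(\Gamma',\lambda)\le e^{3a}R(\Gamma,\lambda)$ and $R_{\Gamma'}(\Gamma,\lambda)\le e^{2a}R(\Gamma,\lambda)$.*

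*Proof* Put $b=(I-H)x$ and $z=(H'-H)x\in S_\lambda$. Subtracting the two normal equations, tested against $z$, gives

$$\langle b-z,z\rangle_{\Gamma'}-\langle b,z\rangle_\Gamma=P_\lambda(z)\ge0 .$$

Hence $\|z\|_{\Gamma'}^2\le(e^a-1)\|b\|_{\Gamma'}\|z\|_{\Gamma'}$, which is the first claim. It follows that $\|(I-H')f\|_{\Gamma'}^2\le e^{3a}\|(I-H)f\|_\Gamma^2$.

The nonzero eigenvalues of $H$ are $1/(1+p_i)$, where $p_i$ are the eigenvalues of $P_\lambda$ relative to $\|\cdot\|_\Gamma^2$ on $S_\lambda$. By the Courant–Fischer theorem they change by a factor of at most $e^a$, so $\mathrm{Tr}(H'^2)\le e^{2a}\mathrm{Tr}(H^2)$. For the last claim, changing the norm and changing the error covariance each cost a factor of at most $e^a$. ∎

**Lemma 2** *Let $r\ge\max(R^*,t)$. With probability at least $1-e^{-t}/4$, the matrices $\Sigma$ and $\hat\Sigma$ are $(208r,144t,5\eta)$-confounded. If $\eta\le1/n$, they are then $(C_0r,C_0t)$-confounded.*

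*Proof* Choose $\Sigma_0\in\mathcal N$ with $\Delta(\Sigma,\Sigma_0)\le\eta$. Let $\lambda^*$ attain $R^*$, and put $h_0=(\Sigma_0,\lambda^*)$. By the definition of $T_{h_0}$,

$$D_{h_0}\le4\,\mathrm{Tr}[H(h_0)^2],\qquad \min_{g\in T_{h_0}}\|f-g\|_{\Sigma_0}^2\le4\|[I-H(h_0)]f\|_{\Sigma_0}^2 .$$

Fix $h'$, and take $A,q,\Pi,Q$ for the pair $h_0,h'$. Put $b=\Pi Af$, $\zeta=A\epsilon$ and $B=\Pi\,\mathrm{diag}(q)\Pi$. Since $A\Sigma_0A^\top\preceq I$, one has $\|Ax\|_2\le\|x\|_{\Sigma_0}$. Therefore $\|b\|_2^2\le4\|[I-H(h_0)]f\|_{\Sigma_0}^2$.

The covariance of $\zeta$ has norm at most $2$, and it differs from $A\Sigma_0A^\top$ by at most $2\eta$ in operator norm. Also $\|B\|_{op}\le1$, $\|B\|_F\le\|q\|_2$ and $\|B\|_{tr}\le\|q\|_1$. Since $y^\top Qy=(b+\zeta)^\top B(b+\zeta)$, inequality (7) with $x=2t$ gives

$$|y^\top Qy-\mathrm{Tr}(Q\Sigma_0)|\le2\|b\|_2^2+16t+\tau(q).$$

This holds for all $h'$ outside an event of probability $4JNe^{-2t}\le e^{-t}/4$. By Lemma 1,

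$$W_1(h_0)\le8R(h_0)+16t\le8e^{3/2}R^*+16t\le52r .$$

Let $h_1$ be the minimizer of $W_1$, and now take the objects attached to the pair $h_0,h_1$. From

$$\mathrm{diag}(q)-B=(I-\Pi)\,\mathrm{diag}(q)+\Pi\,\mathrm{diag}(q)(I-\Pi),$$

this difference has trace norm at most $2(D_{h_0}+D_{h_1})$. Since $\|\delta\|_\infty\le1$, it follows that $|\mathrm{Tr}[Q(\hat\Sigma-\Sigma_0)]|\ge q^\top\delta-2(D_{h_0}+D_{h_1})$. The triangle inequality then gives

$$q^\top\delta-2\tau(q)\le X_{h_0h_1}+X_{h_1h_0}+2(D_{h_0}+D_{h_1})\le2W_1(h_0)+2W_1(h_1)\le208r .$$

By the choice of $q$ and the minimax theorem, the left side equals

$$\max_{\|q\|_\infty\le1}\ \min_{\|v\|_2^2\le144t,\ \|w\|_\infty\le4\eta}q^\top(\delta-v-w)=\min_{v,w}\|\delta-v-w\|_1 .$$

Thus $\Sigma_0$ and $\hat\Sigma$ are $(208r,144t,4\eta)$-confounded. Replacing $\Sigma_0$ by $\Sigma$ moves each ordered $\ell_i$ by at most $\eta$, and hence each $\delta_i$ by at most $\eta/2$. Finally, if $\eta\le1/n$, then $\|w\|_1\le5$ and $w$ can be added to $u$. ∎

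The lower bounds rest on the following construction. Write $u_i^\pm=\max(\pm u_i,0)$.

**Lemma 3** *Let $t\le r$ and $c_0\le1/100$, and let $\Sigma$ and $\Gamma$ be $(c_0r,c_0t)$-confounded. Use coordinates in which $\Sigma=\mathrm{diag}(1-\delta_i)$ and $\Gamma=\mathrm{diag}(1+\delta_i)$. Put $\mathcal I=\{1\}\cup\{i:|\delta_i|>1/2\}$. Then $|\mathcal I|\le20c_0r+1$, and there is a vector $u$ with these properties.*

*(i) Each $u_i$ lies between $0$ and $\delta_i$, with $u_i=\delta_i$ on $\mathcal I$. Also $\|u\|_1\le21c_0r+1$ and $\|\delta-u\|_2^2\le c_0t$.*

*(ii) Under law $A$, let the error covariance be $\Sigma$ and let the $f_i$ be independent $N(0,2u_i^+)$. Under law $B$, let the error covariance be $\Gamma$ and let the $f_i$ be independent $N(0,2u_i^-)$. The marginal variances $s_i^A,s_i^B$ of $y_i$ lie in $[1/2,2]$ and equal $1+|\delta_i|$ on $\mathcal I$. The two marginal laws of $y$ have $\mathrm{KL}\le t/10$.*

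*Proof* Start from $\delta=u+v$ as in (4). Projecting $u_i$ onto the interval between $0$ and $\delta_i$ increases neither $|u_i|$ nor $|v_i|$. If $|\delta_i|>1/2$, one of these two numbers exceeds $1/4$. Hence $|\mathcal I|\le1+4\|u\|_1+16\|v\|_2^2$. Resetting $u_i=\delta_i$ and $v_i=0$ on $\mathcal I$ gives (i).

The variances are $s_i^A=1-\delta_i+2u_i^+$ and $s_i^B=1+\delta_i+2u_i^-$. They have the stated properties, and $s_i^B-s_i^A=2v_i$. Since $x-1-\log x\le(x-1)^2/x$,

$$\mathrm{KL}\le\sum_i\frac{(s_i^A-s_i^B)^2}{2s_i^As_i^B}\le8\|v\|_2^2\le t/10 .\qquad∎$$

### 6.2 Appendix B: Proof of Theorem 1

Fix $\Gamma\in\mathcal N$ with $a=\Delta(\Sigma,\Gamma)\le1/2$, and fix $\lambda$. Use coordinates in which $\Gamma=I$. Then $H=H(\Gamma,\lambda)$ is symmetric, and the error covariance $\Omega$ satisfies $\|\Omega-I\|_{op}\le2a$. With $b=(I-H)f$,

$$\|y-Hy\|_2^2+2\,\mathrm{Tr}(H)-\|\epsilon\|_2^2=\|b\|_2^2+2b^\top(I-H)\epsilon+\epsilon^\top(H^2-2H)\epsilon+2\,\mathrm{Tr}(H).$$

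Put $R=R(\Gamma,\lambda)$. The expectation of the right side is $R+\mathrm{Tr}[(H^2-2H)(\Omega-I)]$. By (3), the trace is at most $4\kappa a(1+R)$ in absolute value.

Apply (7) with $x=2t$ to this expression and to $\|Hy-f\|_2^2=\|b\|_2^2-2b^\top H\epsilon+\|H\epsilon\|_2^2$. Outside an event of probability $8JNe^{-2t}\le e^{-t}/2$, for all such $\Gamma$ and $\lambda$,

$$\big|\,\|y-Hy\|_\Gamma^2+2\,\mathrm{Tr}(H)-\|\epsilon\|_\Gamma^2-R\,\big|\le4\kappa a(1+R)+C(\sqrt{tR}+t), \tag{9}$$

$$\|Hy-f\|_\Gamma^2\le(1+2a)R+C(\sqrt{tR}+t). \tag{10}$$

On the event of Lemma 2, $\|\delta(\Sigma,\hat\Sigma)\|_\infty\le\omega$. Thus $a=\Delta(\Sigma,\hat\Sigma)\le3\omega$ and $4\kappa a\le1/4$. Lemma 1 gives $R(\hat\Sigma,\lambda^*)\le e^{3a}R^*$.

Combine (9) with $W_2(\hat\lambda)\le W_2(\lambda^*)$. This gives first $R(\hat h)\le Cr$, and then, by substitution,

$$R(\hat h)\le R^*+C(\kappa ar+\sqrt{rt}).$$

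The claim for $R_\Sigma(\hat h)$ follows from Lemma 1. The claim for the loss follows from (10) and $\|\cdot\|_\Sigma^2\le e^a\|\cdot\|_{\hat\Sigma}^2$. ∎

### 6.3 Appendix C: Proofs of Theorem 2 and Corollary 1

Let $D=\lfloor r/2\rfloor$ and $\bar\delta=\|\delta\|_\infty$. Take $c_0$ so small that $t\le D/1024$. After relabelling the coordinates and possibly exchanging $\Sigma$ and $\Gamma$, it may be assumed that

$$\delta_1\ge\bar\delta/10,\qquad \delta_i\ge-\delta_1/10\quad(i\le D). \tag{11}$$

To see this, first arrange $\delta_1=\bar\delta$. If fewer than $D$ entries are at least $-\bar\delta/10$, then more than $n-D\ge D$ entries are below $-\bar\delta/10$. Exchanging the matrices reverses the signs, and these entries can then be used.

Apply Lemma 3. Let $S_1$ be the coordinate subspace indexed by $\mathcal I\setminus\{1,\dots,D\}$, and let $S_2$ be the one indexed by $\mathcal I\cup\{1,\dots,D\}$. Write $R_1,R_2$ for their risks when the true covariance is used in the fit. Any other working covariance gives an oblique projection onto the same subspace, whose bias and variance are no smaller. It therefore suffices to consider the choice of $\hat\lambda$.

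Change the prior mean of $f_1$ to $\sqrt D+\sqrt t/2$ under $A$, and to $\sqrt D-\sqrt t/2$ under $B$. Since $s_1^A=s_1^B\ge1$, now $\mathrm{KL}\le0.6t$. By (7), the following bounds hold under each law outside a set of means of prior probability at most $8e^{-t}$.

*Under $A$.* Here $f_1\ge\sqrt D+\sqrt t/2-2\sqrt{\delta_1t}$. Hence

$$f_1^2\ge D+\sqrt{Dt}-4\sqrt{D\delta_1t}\ge D+\sqrt{Dt}-D\delta_1/4-16t\ge D(1-\delta_1/4)+\sqrt{Dt}/2 .$$

It follows that

$$R_1-R_2\ge(1+\delta_1)f_1^2-D\ge(D\delta_1+\sqrt{Dt})/2 .$$

*Under $B$.* Here $f_1=\sqrt D-\sqrt t/2$, so $f_1^2/(1+\delta_1)\le D-D\delta_1/2-\sqrt{Dt}/4$. By (11), the sum $\sum_{i=2}^Df_i^2/(1+\delta_i)$ is at most $2\delta_1/9$ times a $\chi_D^2$ variable. That variable is at most $9D/8$. Hence

$$R_2-R_1=D-\sum_{i\le D}\frac{f_i^2}{1+\delta_i}\ge(D\delta_1+\sqrt{Dt})/4 .$$

*Under both laws.* Off $\mathcal I$ the error variances are at least $1/2$. Therefore

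$$D\le R_2\le D+|\mathcal I|+C(\|u\|_1+t)\le r$$

if $c_0$ is small. Under $B$, also $R_1\ge f_1^2/2\ge r/8$. Thus $r/8\le R^*\le r$ in both cases.

By (8), under one of the two laws the worse model is chosen with probability at least $e^{-0.6t}/4$. Since $e^{-0.6t}/4-8e^{-t}\ge e^{-t}$ for $t\ge9$, some mean outside the exceptional set has the required property. ∎

For Corollary 1, sufficiency follows from Theorem 1 with $r=Kr_n$ and $t$ a large multiple of $\log n$.

For necessity, suppose that $\omega_\infty(Kr_n,K\log n)>\theta>0$ along a subsequence. Apply Theorem 2 with $r=Kr_n/c_0$ and $t=K(\log n)/c_0$. Every rule then has regret at least $c\theta r_n$ with probability at least $n^{-K/c_0}$, at some point with $R^*\le Kr_n/c_0$. This contradicts attainability with a constant larger than $K/c_0$. ∎

### 6.4 Appendix D: Proof of Theorem 3

**Part (a).** The quadratic penalty below is that of $Q$-aggregation (Dai et al. 2012; Bellec 2018). It is combined with a minimax argument of the kind used by Blackwell (1956).

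*Construction.* Fix $\Gamma\in\mathcal N$, later to be $\hat\Sigma$, and use coordinates in which $\Gamma=I$. Let $\mathcal P$ be the set of pairs $p=(\Gamma_p,\lambda)$ with $\Gamma_p\in\mathcal N$ and $\Delta(\Gamma_p,\Gamma)\le a+1$. Put $V_p=\Gamma_p^{-1}$, $H_p=H(p)$ and $m=e^{a+1}$. Then $m^{-1}I\preceq V_p\preceq mI$ and $\|H_p\|_{op}\le m$.

Let $\beta_k=m^{-2}(1-m^{-2})^{k-1}$ for $k\ge1$. For a word $\mathbf p=(p_0,\dots,p_k)$ in $\mathcal P$, define

$$B_{\mathbf p}=\beta_k^{-1}(I-V_{p_k}/m)\cdots(I-V_{p_2}/m)\,V_{p_1}/m,\qquad G_{\mathbf p}=H_{p_0}+B_{\mathbf p}(H_{p_1}-H_{p_0}).$$

Then $\|B_{\mathbf p}\|_{op}\le m^2$.

For a distribution $\pi$ on $\mathcal P$, let $\theta_\pi$ be the law of a word with $k$ drawn from $(\beta_k)$ and with independent letters drawn from $\pi$. Let $\Theta$ be the convex hull of these laws, and write $G_\theta=E_\theta G_{\mathbf p}$. Bars denote averages under $\pi$. Summing a Neumann series gives

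$$G_{\theta_\pi}=\bar H+\bar V^{-1}(\overline{VH}-\bar V\bar H)=\bar V^{-1}\overline{VH}.$$

Consequently,

$$\sum_p\pi_pV_p(G_{\theta_\pi}-H_p)=0. \tag{12}$$

With $\gamma=1/(8m^5)$, define the following convex function of $\theta$:

$$F(\theta,p)=\|y-G_\theta y\|_{\Gamma_p}^2-\|y-H_py\|_{\Gamma_p}^2+2\,\mathrm{Tr}[V_p(G_\theta-H_p)]+\gamma E_\theta\|(G_{\mathbf p}-H_p)y\|_2^2 .$$

Let $M_\pi=\sum_p\pi_p\|(H_p-\bar H)y\|_2^2$. By (12), the $\pi$-average of the first three terms at $\theta=\theta_\pi$ equals

$$-\sum_p\pi_p\|(G_{\theta_\pi}-H_p)y\|_{\Gamma_p}^2\le-M_\pi/m .$$

The average of the last term is at most $4\gamma(1+m^4)M_\pi\le M_\pi/m$. So for every $\pi$, some $\theta\in\Theta$ has $\sum_p\pi_pF(\theta,p)\le0$.

By convexity and the separation theorem in $\mathbb R^{\mathcal P}$, it follows that $\inf_\theta\max_pF(\theta,p)\le0$. Take $\Gamma=\hat\Sigma$, choose $\hat\theta$ with $\max_pF(\hat\theta,p)\le1$, and set $\hat f=G_{\hat\theta}y$. By continuity, $\hat\theta$ can be taken as the first suitable mixture with rational weights in a fixed enumeration, so $\hat f$ is measurable.

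*Analysis.* Put $\omega=\omega_2^\Sigma(C_0r,C_0t)$. Fix $\Gamma\in\mathcal N$ that is $(C_0r,C_0t)$-confounded with $\Sigma$. In the coordinates above, the error covariance $\Omega$ has eigenvalues in $[e^{-a},e^a]$, and $\|\Omega-I\|_F\le(1+e^a)\omega$. With $\Sigma_0$ as in Lemma 2, each $p=(\Sigma_0,\lambda)$ belongs to $\mathcal P$.

For a word $\mathbf p$, put

$$Y=G_{\mathbf p}-H_p,\qquad M^2=\|Yf\|_2^2+\|Y\|_F^2,\qquad Z=\epsilon^\top V_pYy-\mathrm{Tr}(V_pY).$$

Here $\|Y\|_{op}\le C_a$ and $EZ=\mathrm{Tr}[V_pY(\Omega-I)]\le C_aM\omega$. By (7), outside an event of probability $8e^{-x}$,

$$Z\le C_a(M\omega+M\sqrt x+x),\qquad \|Yy\|_2^2\ge e^{-a}M^2-C_a(M\sqrt x+x).$$

Maximizing over $M$ gives

$$2Z-\gamma\|Yy\|_2^2\le C_a(\omega^2+x). \tag{13}$$

Take $x=(k+4)t$. For each $k$ there are at most $(JN)^{k+2}$ choices of $\Gamma$, $\lambda$ and $\mathbf p$. So (13) holds for all of them, and for all $k$, outside an event of probability $e^{-t}$.

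Expanding the squares gives the identity

$$\|G_\theta y-f\|_{\Sigma_0}^2-\|H_py-f\|_{\Sigma_0}^2=F(\theta,p)+E_\theta\{2Z-\gamma\|Yy\|_2^2\}.$$

Also $E_\theta k=m^2$ for every $\theta\in\Theta$. Together with Lemma 2, this yields

$$\|\hat f-f\|_{\Sigma_0}^2\le\min_\lambda\|H(\Sigma_0,\lambda)y-f\|_{\Sigma_0}^2+C_a(\omega^2+t). \tag{14}$$

It remains to replace $\Sigma_0$ by $\Sigma$. By (7) and $r\le n$, both $L^*$ and $\|\epsilon\|_\Sigma^2$ are at most $Cn$, outside an event of probability $e^{-t}$. For the $\lambda$ attaining $L^*$, Lemma 1 and $\eta\le1/n$ then give $\|[H(\Sigma_0,\lambda)-H(\Sigma,\lambda)]y\|_{\Sigma_0}\le C/\sqrt n$. The minimum in (14) is therefore at most $L^*+C$. Multiplying (14) by $e^\eta$ proves (a).

**Part (b).** Use Lemma 3. Let the first model be the coordinate subspace $\{i:u_i>0\}$, with penalty $\sum_i g_i^2/(2u_i)$. Let the second be the coordinate subspace $\{i:u_i<0\}$, with penalty $\sum_i g_i^2/(2|u_i|)$.

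The first model fitted with $\Sigma$ gives the posterior mean $\hat f_A$ under $A$. The second fitted with $\Gamma$ gives the posterior mean $\hat f_B$ under $B$. On its own coordinates, each multiplies $y_i$ by $k_i=2|u_i|/s_i$, where $s_i$ is the corresponding marginal variance. Thus $|u_i|\le k_i\le\min(1,4|u_i|)$.

Under either law, the risk of the corresponding fit at the random mean is $\sum_i\{k_i(1-k_i)z_i^2+k_i^2\}$, where the $z_i$ are independent standard normal variables. By (7), $R^*\le C(\|u\|_1+t)\le r$ outside an event of probability $4e^{-t}$, if $c_0$ is small.

Under $A$ and given $y$, the vector $f-\hat f_A$ is symmetrically distributed. Since $L^*\le\|\hat f_A-f\|_\Sigma^2$, with conditional probability at least $1/2$,

$$\|\hat f-f\|_\Sigma^2-L^*\ge\|\hat f-\hat f_A\|_\Sigma^2 .$$

The analogous statement holds under $B$. All error variances are at most $2$, so

$$\|\hat f-\hat f_A\|_\Sigma^2+\|\hat f-\hat f_B\|_\Gamma^2\ge\tfrac14\|\hat f_A-\hat f_B\|_2^2\ge\tfrac14\sum_iu_i^2y_i^2 .$$

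Under either law, (7) shows that the right side is at least $c\|u\|_2^2-Ct$ outside an event of probability $4e^{-t}$. By Lemma 3(i), it is then at least $c\|\delta\|_2^2-Ct$, with new constants.

Apply (8) to the event that the first term on the left is the larger one. Under one of the two laws, the claimed inequality and $R^*\le r$ hold together with probability at least $e^{-t/10}/8-8e^{-t}\ge e^{-t}$. Some fixed $f$ therefore has the stated property. ∎

### 6.5 Appendix E: Proof of Proposition 1

Write $r=r_n$. After a change of coordinates and a possible exchange of the matrices, $\Sigma=I$ and $\Gamma=\mathrm{diag}(\mu_i)$, with $\mu=\mu_1\ge1+2\theta$. The $\mu_i$ are bounded above and away from zero, and $\xi^2=\sum_i(\mu_i-1)^2=o(r)$. Since $\xi^2=o(n)$, the labels can be chosen so that $\mu_2\to1$.

Take the first two coordinate axes as models. Let $f=(\mu^{1/4}\sqrt b,\sqrt b,0,\dots,0)$ with $b\in\{r,2r\}$. The two risks are $1+b$ and $1+b\sqrt\mu$ under $\Sigma$. They are $1+b/\mu_2$ and $1+b/\sqrt\mu$ under $\Gamma$. So the better model differs in the two cases, each time by a factor $\sqrt\mu+o(1)$.

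Whichever matrix is true, with probability tending to one the working covariance $\Sigma$ leads to the first model and $\Gamma$ leads to the second. The minimized residual sums of squares are

$$U=X+b+o_P(r),\qquad U'=X'+b/\sqrt\mu+o_P(r),$$

where $X=\sum_{i\ge3}y_i^2$ and $X'=\sum_{i\ge3}y_i^2/\mu_i$.

Put $m=\sum_{i\ge3}(1-1/\mu_i)$, so that $m=O(\xi\sqrt n)$. Under either truth, computing means and variances gives $X-X'=m+o_P(r)$ and $X'=n+O_P(\xi\sqrt n)$. Hence

$$n(U/U'-1)=m+b(1-\mu^{-1/2})+o_P(r).$$

Both models have trace one, so criterion (6) compares this statistic with a deterministic threshold. For one of the two values of $b$, the threshold is at distance at least $c_\theta r$ from $m+b(1-\mu^{-1/2})$. For that $b$, the same model is selected under both truths with probability tending to one. It is the worse model under one of them. ∎

### 6.6 Appendix F: Proofs of Corollaries 2–4

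Constants may now depend on the fixed features of the covariance model. By (4), confounded pairs satisfy

$$\|\delta\|_1\le r+\sqrt{nt}+n\eta. \tag{15}$$

**Corollary 2.** For $g=s'-s$, the eigenvalue bounds give $\|\delta\|_1\asymp\|T_n(g)\|_{tr}$ and $\|\delta\|_\infty\asymp\|T_n(g)\|_{op}$. It is classical that $\|T_n(g)\|_{op}\le\|g\|_\infty$, with convergence to equality as $n\to\infty$. Also $\|T_n(g)\|_{tr}\le n\|g\|_{L^1}$, where $L^1$ refers to normalized Lebesgue measure.

Suppose that $\mathcal F$ is equicontinuous. By the Arzelà–Ascoli theorem, there are grids with $J\le n$ and mesh $\eta_n\to0$. For any sequence of $(Kr_n,K\log n,5\eta_n)$-confounded pairs, (15) gives $\|T_n(g_n)\|_{tr}=o(n)$. The $k$th Fourier coefficient of $g_n$ is at most $\|T_n(g_n)\|_{tr}/(n-|k|)$ in absolute value, so it tends to zero. Compactness then gives $\|g_n\|_\infty\to0$. Thus the modulus tends to zero, and Theorem 1 applies.

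Conversely, suppose that every level is attainable. Then, for pairs in $\mathcal F$,

$$\|s-s'\|_{L^1}\to0\quad\text{implies}\quad\|s-s'\|_\infty\to0. \tag{16}$$

Otherwise there are differences $g_k$ with $\|g_k\|_{L^1}\to0$ and $\|g_k\|_\infty\ge c$. Let $k_n\to\infty$ so slowly that $\|T_n(g_{k_n})\|_{op}\ge c/2$. The level $r_n=\sqrt n+n\|g_{k_n}\|_{L^1}$ then violates (5).

Now let $\mathcal F$ be convex. Any sequence in $\mathcal F$ has a subsequence $(s_k)$ that converges weakly in $L^2$. Suppose that $s_k(x)$ fails to converge at some $x$. Then there are two subsequences whose values at $x$ are separated by a fixed gap. By Mazur's lemma, convex combinations from each converge in $L^2$ to the same limit, which contradicts (16).

Hence $s_k$ converges pointwise. It is Cauchy in $L^1$ by dominated convergence, and uniformly Cauchy by (16). So $\mathcal F$ is relatively compact in the uniform norm, and therefore equicontinuous. ∎

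**Corollary 3.** Put $s_\alpha(x)=|1-e^{ix}|^{-2\alpha}$. Let $p$ be a polynomial in $e^{ix}$ of degree below $n$ with unit $L^2$ norm, and put $\Phi(\alpha)=\int|p|^2s_\alpha$. Since $|p|^2\le n$, at least half of the mass of $|p|^2$ lies in $|x|\ge1/n$. Thus $\Phi(\alpha)\ge c/n$.

Split the integral for $\Phi'(\alpha)$ at $|x|=n^{-b}$, where $b=2/(1-2\alpha_0)$. The outer part is at most $C\Phi(\alpha)\log n$, and the inner part is at most $Cn^{-1}\log n$. Hence $|\Phi'|\le C\Phi\log n$. For two members of $\mathcal C_n$, it follows that

$$\Delta(\Sigma,\Gamma)\le|\log(\sigma^2/\sigma'^2)|+C|\alpha-\alpha'|\log n. \tag{17}$$

In particular, the sets are polynomial.

For $k=1,2$, let $\nabla_k$ be the $(n-k)\times n$ matrix of $k$th differences. Then $\nabla_k\Sigma\nabla_k^\top=\sigma^2T_{n-k}(s_{\alpha-k})$. This matrix has norm at most $C\sigma^2$ and diagonal entries $\sigma^2m(k-\alpha)$, where $m(z)=\binom{2z}{z}$. Moreover,

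$$|\mathrm{Tr}[\nabla_k(\Gamma-\Sigma)\nabla_k^\top]|\le\|\nabla_k(\Sigma+\Gamma)\nabla_k^\top\|_{op}\|\delta\|_1 .$$

So if $\|\delta\|_1=o(n)$, the values of $\log[\sigma^2m(k-\alpha)]$ for the two matrices differ by at most $C\|\delta\|_1/n$. The ratio $m(2-\alpha)/m(1-\alpha)=2(3-2\alpha)/(2-\alpha)$ has derivative bounded away from zero. Therefore

$$|\alpha-\alpha'|+|\log(\sigma^2/\sigma'^2)|\le C\|\delta\|_1/n .$$

Together with (15) and (17), this proves (5) when $r_n=o(n/\log n)$.

For necessity, compare $I$ with $\Gamma=T_n(s_\alpha)$, where $\alpha=b/\log n$ and $b$ is a large constant. Then $\|\delta\|_1\le n\|s_\alpha-1\|_{L^1}\le Cbn/\log n$. The Fejér kernel has mass at least $c$ on $|x|\le1/n$, so

$$\mathbf 1^\top\Gamma\mathbf 1/n\ge cn^{2\alpha}=ce^{2b}\ge2 .$$

Thus $\|\delta\|_\infty\ge1/3$, and (5) fails unless $r_n=o(n/\log n)$. ∎

**Corollary 4.** The sets are polynomial, because $\Delta\le|\log(\sigma^2/\sigma'^2)|+2|\log(\alpha/\alpha')|$. The ordered eigenvalues of $L$ satisfy $\gamma_j\asymp[(j-1)/n]^{2/d}$. Put

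$$g_j=\min\{1,(\nu/j)^{2/d}\},\qquad k^*=\min\{n,\ \nu(\nu/\log n)^{d/(4-d)}\}.$$

Then $\alpha_n^2/(\alpha_n^2+\gamma_j)\asymp g_j$, and direct summation gives

$$\sum_{j\le k^*}g_j\asymp r_n^*,\qquad \sum_{k^*<j\le n}g_j^2\le C\log n .$$

*Necessity.* The pair $\alpha_n,2\alpha_n$ with equal $\sigma$ has $|\delta_j|=3\alpha_n^2/(5\alpha_n^2+2\gamma_j)\asymp g_j$. It is $(Cr_n^*,C\log n)$-confounded, and $\|\delta\|_\infty=3/5$. Hence (5) requires $r_n=o(r_n^*)$.

*Sufficiency.* Fix $\theta\in(0,1]$ and a pair with $\Delta\ge\theta$. By symmetry, assume $\alpha\ge\alpha'$. Then

$$\ell_j=\log(\sigma'^2/\sigma^2)+\varphi_j,\qquad \varphi_j=\int_{\alpha'^2}^{\alpha^2}\frac{dx}{x+\gamma_j}.$$

Choose $c_1\in(0,1/2)$ such that $\gamma_j\le\gamma_l/2$ whenever $j\le c_1n$ and $l\ge n/2$. The claim is that the $j$th largest entry of $|\delta|$ is at least $c_\theta g_j$ for every $j\le c_1n$.

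If $\varphi_1\le\theta/4$, then all $|\ell_j|\ge\theta/2$, and the claim holds. Otherwise $\alpha^2\ge e^{\theta/4}\alpha'^2$. For $i\le j\le c_1n$ and $l\ge n/2$, one has $\gamma_l\ge c$, and so

$$\ell_i-\ell_l\ge c\int_{\alpha'^2}^{e^{\theta/4}\alpha'^2}\frac{dx}{x+\gamma_j}\ge c\theta g_j .$$

Thus either all $i\le j$ or all $l\ge n/2$ have log-eigenvalues of absolute value at least $c\theta g_j/2$. This proves the claim.

If the pair is $(r,K\log n)$-confounded, then (4) gives

$$c_\theta\sum_{j\le k}g_j\le r+\sqrt{Kk\log n}\qquad(k\le c_1n).$$

Take $k=\lceil\xi k^*\rceil$ with a small constant $\xi>0$. For large $n$,

$$kg_k^2\ge\min\{\xi\nu,\ (2\xi)^{1-4/d}\log n\}.$$

Since $d<4$ and $\nu/\log n\to\infty$, one can choose $\xi$, depending on $\theta$ and $K$, so that $\sqrt{Kk\log n}\le c_\theta kg_k/2$. As $g_j$ is non-increasing, this leaves

$$r\ge\frac{c_\theta}2\sum_{j\le k}g_j\ge c\,c_\theta\,\xi\,r_n^* .$$

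So if $r_n=o(r_n^*)$, then for large $n$ no $(Kr_n,K\log n)$-confounded pair has $\Delta\ge\theta$. This is (5).

Finally, let $d=1$ and $r_n\ge\nu$. The pair $\alpha=r_n/n,\ 2r_n/n$ belongs to $\mathcal C_n$ for large $n$, and it has $\|\delta\|_1\asymp\|\delta\|_2^2\asymp r_n$. Theorem 3(b) with $t=9$ gives the last assertion. ∎
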